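# Cover for the Protected: A Threshold at Risk Multiplier Two in Targeted Network Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Roth, Wu and Yaroslavtsev showed that a network search can report an entire connected group of targets while leaking nothing about the links of protected individuals. Their search does reveal who is protected: an informant is the one contact who goes unreported. We ask whether the guarantee can be extended to the status of the protected, in the sense of one-sided differential privacy, without investigating most of the $n$ people in the network.

The answer changes at risk multiplier $\Lambda=e^\varepsilon=2$. For fixed $\Lambda<2$, every such search with budget $n^{1-\Omega(1)}$ reports only $O(1)$ members, in expectation, of some path of $n^{\Omega(1)}$ targets. At $\Lambda=2$, a path of known length can be reported in full with probability $1/2$. We also study reporting one member of the group who is on a public watch list, using $B$ investigations beyond those of the original search. On arbitrary networks, the optimal worst-case success probability is $\Theta((B/n)^{1-\log_2\Lambda})$ for $1<\Lambda<2$, and at least inverse polylogarithmic for $\Lambda\ge2$. In sufficiently large networks, every constant multiplier loses a polynomial factor in the number of targets reported. If groups are promised to be trees, every $\Lambda>2$ allows polynomially many reports.

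## 1 Introduction

An investigation discloses information through the people it leaves alone as well as the people it acts against. When every member of a criminal group but one is arrested, the others can guess who was cooperating with the police. Agencies that rely on informants therefore have reason to leave some confirmed targets untouched, so that being spared proves little.

Kearns, Roth, Wu and Yaroslavtsev [6] introduced a model of network search in which a *protected* subpopulation is owed privacy and a *targeted* one is not. They mention informants among those who might be protected. Their guarantee covers the links of protected individuals and deliberately leaves out their status. This choice has a large payoff. Their statistic-first search (SFS) reports the whole connected component of targets around a known seed at zero privacy cost, so their full algorithm pays only for moving between components. But anyone adjacent to that component who is not reported is then known to be protected.

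With unlimited investigations, this is easy to repair. Investigate everyone, and report each target independently with probability $1-1/\Lambda$. This is the basic mechanism of *one-sided differential privacy*, due to Doudalis et al. [4], who call inference from non-disclosure an exclusion attack. It loses only a constant fraction of the targets. The point of [6], however, is that investigations are scarce. We show that under this constraint the repair can cost almost everything.

Our setting has three ingredients:

1. A network that the algorithm sees in full, with one known target, the *seed*. We call the seed's component among the targets its *cell*.
2. Status bits that can be learned only by testing. The algorithm may make all the tests that SFS makes, and $B$ more.
3. A guarantee, which we call *deniability*, that covers both the links and the status of each protected individual, with risk multiplier $\Lambda=e^\varepsilon$.

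We prove the following:

1. **A collapse below two.** For fixed $\Lambda<2$ and $B\le n^{1-\Omega(1)}$, every deniable algorithm reports $O(1)$ targets in expectation on some cell that is a path of length $n^{\Omega(1)}$. The statement fails at $\Lambda=2$.
2. **A polynomial loss at every multiplier.** For $\Lambda\ge2$ and $n/B$ large enough, every deniable algorithm reports $O(k^{1-1/(6\Lambda)})$ targets in expectation on some large cell of size $k$.
3. **A tight trade-off on arbitrary networks.** For fixed $1<\Lambda<2$, the best worst-case probability of reporting a watch-listed target, when the cell contains one, is $\Theta((B/n)^{1-\log_2\Lambda})$. For $\Lambda\ge2$ it is at least inverse polylogarithmic in $n/B$. We count tests here and do not bound running time.
4. **Polynomially many reports above two, for trees.** If all cells are promised to be trees, every $\Lambda>2$ permits $k^{\Omega(1)}$ expected reports with $B=0$.

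The lower bounds do not contradict [6]. They limit how far its privacy guarantee can be strengthened, by any algorithm. We know of no earlier bounds on the number of tests needed for one-sided private search.[^1]

[^1]: In [4] the mechanism holds every record, so the question does not arise. Our first lower bound is a packing argument in the tradition of Hardt and Talwar [5]. Machanavajjhala et al. [7] combine vertex symmetry with a few edits to limit social recommendations under ordinary edge privacy.

## 2 Preliminaries

Fix a set $V$ of $n$ vertices and a public seed $s\in V$. An *instance* $W=(G,T)$ consists of a network $G$ on $V$ and a set $T\ni s$ of targets. The other vertices are protected. The *cell* $C=C(W)$ is the component of $s$ in $G[T]$, and its *size* is $k=|C|-1$. (In [6], $k$ counts components.)

A search algorithm receives $G$ and may adaptively test whether vertices lie in $T$. It reports a set $R\subseteq T\setminus\{s\}$ of vertices that tested positive, and it may withhold any of them. Only $R$ is observed. We write $\Pr_W$ for probabilities over its run on $W$.

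SFS tests the cell and its neighbors. An algorithm has *overhead* $B$ if it never tests more than $B$ other vertices. In particular, an algorithm with a total budget of $B$ tests has overhead $B$.

**Definition 1 (Deniability).** Write $(G,T)\to(G',T')$ if, for some $v\notin T$, the two networks differ only in edges incident to $v$, and $T'$ is $T$ or $T\cup\{v\}$. An algorithm is *$(\Lambda,\delta)$-deniable* if, for all $W\to W'$ and all sets $E$ of outputs,
$$\Pr_W[R\in E]\le\Lambda\Pr_{W'}[R\in E]+\delta .$$
When $\delta=0$ we call it *$\Lambda$-deniable*.

This is one-sided differential privacy [4], with a vertex's links and status as its record. The pairs with $T'=T$ give exactly the protected differential privacy of [6], with $\varepsilon=\ln\Lambda$. The remaining pairs provide cover: when $\delta=0$, an observer who knows the rest of the instance can raise the odds that $v$ is protected by a factor of at most $\Lambda$. Targets may still be identified with certainty.

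Our lower bounds use both parts of the definition. An algorithm with $\varepsilon$-protected differential privacy and multiplier $\Lambda_0$ for status changes alone is $e^\varepsilon\Lambda_0$-deniable, so they apply to it. They say nothing about algorithms that treat protected links as public.

Throughout, $\theta=\log_2\Lambda$. Proofs of the theorems are in the Technical Appendix.

## 3 Limits of Deniable Search

Our first result concerns a cell that is a path with no other contacts. SFS reports all of it without testing a single protected person.

**Theorem 1.** *Let $1\le\Lambda<2$ and $\delta\le1/n$, and let $B,k\ge1$ be integers with $n\ge4Bk$. For every $(\Lambda,\delta)$-deniable algorithm with overhead $B$, there is an instance on which*
$$\mathbb E|R|\le\frac{8}{2-\Lambda}+32\,k\left(\frac{Bk}{n}\right)^{1-\theta}.$$
*Its network is a forest of maximum degree at most 3. Its targets form one component of that forest, a path of length $k$ starting at $s$.*

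For fixed $\Lambda<2$, the bound is constant for all $k\le(n/B)^{(1-\theta)/(2-\theta)}$. The reason is that an algorithm with few tests cannot rule out targets elsewhere in the network. Changing $h$ protected vertices could join those targets to the path and make it one of $2^h$ indistinguishable branches. The algorithm must then give each branch $\Lambda^{-h}$ times the probability it gave the original.

The constant 2 cannot be improved. For comparison, the multipliers in the experiments of [6], under their weaker guarantee, are all below 2.

**Proposition 1.** *For each $k\ge1$ there is an algorithm with overhead 0 that is 2-deniable on all instances and has the following property. If the cell is a path of length $k$ starting at $s$, it reports all $k$ vertices with probability $1/2$.*

*Proof.* With probability $1/2$, report nothing. Otherwise set $x_0=s$. For $i=1,\dots,k$, let $X_i$ be the set of targeted neighbors of $x_{i-1}$ outside $\{s\}\cup X_1\cup\dots\cup X_{i-1}$, and choose $x_i\in X_i$ uniformly. If some $X_i$ is empty, report nothing. Otherwise report $x_1,\dots,x_k$.

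A completed walk has probability $\frac12\prod_i|X_i|^{-1}$. If $v$ becomes a target, then along the same walk it joins at most one $X_i$, and the other sets are unchanged. The probability therefore falls by a factor of at most 2. The empty output always has probability at least $1/2$. ∎

Raising the multiplier further does not recover a constant fraction of every cell.

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for $\Lambda\ge2$, integers $B,k_0\ge1$, and $n\ge c\Lambda Bk_0^5$. For every $\Lambda$-deniable algorithm with overhead $B$, there is an instance with a cell of size $k\ge k_0$ on which*
$$\mathbb E|R|\le33\,k^{1-1/(6\Lambda)}.$$
*Its network is a forest of maximum degree at most 3, and its targets form one component, of depth $O(\log k)$.*

For cells of logarithmic depth, the exponent has the right form. Keep each non-seed vertex of the cell independently with probability $1-1/\Lambda$, and report those still connected to $s$. This is $\Lambda$-deniable, since a new target is dropped with probability $1/\Lambda$. It reports at least $k^{1-O(1/\Lambda)}$ vertices of such a cell in expectation.

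## 4 Algorithmic Framework

The lower bounds use only trees, so one might expect networks with cycles to have a higher threshold. For the following basic task they do not.

A *watch list* is a public set $A\subseteq V\setminus\{s\}$, such as the employees of a sensitive facility. The algorithm receives $A$ and must be $\Lambda$-deniable on all instances for each fixed $A$. It *succeeds* if it reports a member of $A$. Let $p^*(n,B,\Lambda)$ be the best success probability that an algorithm with overhead $B$ can guarantee over all $W$ and $A$ with $C(W)\cap A\ne\emptyset$. Without deniability, SFS always succeeds.

**Theorem 3.** *Fix $\Lambda>1$. Let $B\ge1$ and $M=n/B\ge\max\{8,1/\ln\Lambda\}$. With constants depending only on $\Lambda$,*
$$p^*(n,B,\Lambda)=\begin{cases}\Theta\big(M^{-(1-\theta)}\big)&\text{if }1<\Lambda<2,\\[2pt] \Omega(1/\log^2M)&\text{if }\Lambda=2,\\[2pt] \Omega(1/\log M)&\text{if }\Lambda>2.\end{cases}$$

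The algorithm starts from a uniform choice among the listed members of the cell. It raises each member's weight just enough to cover what that choice would do after deletions. The difficulty is to bound the total weight. For this we use a theorem of Baswana, Choudhary and Roditty [2] on fault-tolerant reachability. It implies that, in any graph, at most $2^r$ listed vertices can each be made the only reachable one by $r$ deletions.[^2] Binary trees are thus extremal, which is why the two bounds meet.

[^2]: Statements of this kind are known as anti-isolation lemmas; see Pilipczuk and Wahlström [8], who credit Marx. The bound obtained from important separators has base 4, which would not suffice here. Discounting exponentially by distance to another input is familiar from the inverse sensitivity mechanism [1].

Our last algorithm reports many targets when cells are trees, as in a strict hierarchy.

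**Theorem 4.** *For every $\Lambda>2$ there is an algorithm with overhead 0, defined on instances whose cell is a tree, that satisfies Definition 1 with $\delta=0$ for every pair $W\to W'$ of such instances. On every such cell of size $k\ge1$,*
$$\mathbb E|R|\ge\tfrac1{10}\,k^{(1-2/\Lambda)/125}.$$

Here the tree promise is used for privacy as well as utility. The proofs of Theorems 1 and 2 compare only forests, so they remain valid under the promise. For tree cells and overhead $n^{1-\Omega(1)}$, the number of reports that can be guaranteed is therefore bounded when $\Lambda<2$, and polynomial but sublinear in $k$ when $\Lambda>2$. We leave open whether Theorem 4 holds without the promise, and whether the logarithms in Theorem 3 are needed.

## References

[1] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[2] S. Baswana, K. Choudhary and L. Roditty. Fault-tolerant subgraph for single-source reachability: General and optimal. *SIAM Journal on Computing*, 2018. The form used here is restated by the same authors as Theorem 2.1 of arXiv:1610.04010.

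[3] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

[4] S. Doudalis, I. Kotsogiannis, S. Haney, A. Machanavajjhala and S. Mehrotra. One-sided differential privacy. arXiv:1712.05888, 2017.

[5] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[6] M. Kearns, A. Roth, Z. S. Wu and G. Yaroslavtsev. Privacy for the protected (only). arXiv:1506.00242, 2015. Journal version: Private algorithms for the protected in social network search, *PNAS* 113(4), 2016.

[7] A. Machanavajjhala, A. Korolova and A. Das Sarma. On the (im)possibility of preserving utility and privacy in personalized social recommendations. arXiv:1004.5600, 2010.

[8] M. Pilipczuk and M. Wahlström. Directed multicut is W[1]-hard, even for four terminal pairs. *ACM Transactions on Computation Theory*, 2018.

# Technical Appendix

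## A Model & Preliminaries

For $D\subseteq T\setminus\{s\}$, let $W-D$ be the instance obtained by removing all edges incident to $D$ and making the vertices of $D$ protected.

**Lemma 1 (Group Deniability).** *A $(\Lambda,\delta)$-deniable algorithm satisfies $\Pr_{W-D}[E]\le\Lambda^{|D|}(\Pr_W[E]+|D|\delta)$ for every output event $E$.*

*Proof.* Restore the vertices of $D$ one at a time. Each restoration is a step of the relation $\to$. ∎

An algorithm is *symmetric* if relabeling its input by a permutation that fixes $s$ relabels the joint distribution of its tests and output in the same way. A watch list, if present, is relabeled too.

**Lemma 2 (Symmetrization).** *It suffices to prove the impossibility statements in Theorems 1–3 for symmetric algorithms.*

*Proof.* Apply a uniformly random permutation fixing $s$, run the given algorithm, and undo the permutation. The result is symmetric and has the same overhead. It is deniable with the same parameters, because permutations preserve $\to$. If it performs poorly on an instance, the original algorithm performs at least as poorly on some relabeling of that instance. ∎

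We use one external result.

**Lemma 3 (Fault-Tolerant Reachability [2]).** *For every directed graph $H$, source $\sigma$ and integer $r\ge1$, there is a spanning subgraph $H'$ with all in-degrees at most $2^r$ and the following property. For every set $F$ of at most $r$ arcs, the same vertices are reachable from $\sigma$ in $H'\setminus F$ as in $H\setminus F$.*

## B Lower Bounds

All algorithms in this section are symmetric. Vertices not used by a construction are isolated and protected.

### B.1 Hiding a Binary Tree Around a Path

For $1\le h\le k$, let $Y(h,k)$ be the tree of depth $k$ rooted at $s$ in which vertices of depth less than $h$ have two children and all other internal vertices have one. Fix a root-to-leaf path $P_0=(x_0,\dots,x_k)$. For $1\le i\le h$, let $u_i$ be the sibling of $x_i$. The *gadget* $\Gamma_i$ is the subtree rooted at $u_i$, with the edges at $u_i$ removed. An *$(h,k)$-reserve* consists of $2B$ disjoint copies of each of $\Gamma_1,\dots,\Gamma_h$.

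**Lemma 4.** *Let $W_0$ have target set $P_0$. Let its network be the disjoint union of $P_0$, an $(h,k)$-reserve, and any further components. Then every $(\Lambda,\delta)$-deniable algorithm with overhead $B$ satisfies*
$$\Pr_{W_0}\big[R\cap\{x_h,\dots,x_k\}\neq\emptyset\big]\le2\Lambda^h(2^{-h}+h\delta).$$
*The same holds if the algorithm is given the watch list consisting of $x_h$ and all reserve copies of vertices of depth $h$.*

*Proof.* Choose one copy of each $\Gamma_i$ uniformly at random. Restore the edges at their roots, so that these copies and $P_0$ form $Y(h,k)$. Make every vertex of this tree a target, and call the instance $W$. Let $W_1=W-\{u_1,\dots,u_h\}$. Then $W_1$ has the same network as $W_0$, and differs from it only in statuses inside the chosen copies.

For a root-to-leaf path $P$, let $E_P$ be the event that $R\subseteq P$ and $R$ contains a vertex of depth at least $h$. Such a vertex determines $P$, so these $2^h$ events are disjoint. The automorphisms of the rooted tree act transitively on the paths and preserve the watch list. By symmetry, $\Pr_W[E_{P_0}]\le2^{-h}$. For every choice of copies, Lemma 1 gives
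$$\Pr_{W_1}[E_{P_0}]\le\Lambda^h(2^{-h}+h\delta).$$

Now fix the algorithm's coins. Its run on $W_0$ tests at most $B$ vertices outside $P_0$, and each lies in a chosen copy with probability at most $1/(2B)$. With probability at least $1/2$ over the choice of copies, the runs on $W_0$ and $W_1$ are therefore identical. Hence the average of $\Pr_{W_1}[E_{P_0}]$ is at least $\frac12\Pr_{W_0}[E_{P_0}]$. On $W_0$ we always have $R\subseteq P_0$, so $E_{P_0}$ is the event in the statement. ∎

**Proof of Theorem 1.** Let $H=\min\{k,\lfloor\log_2(n/(4Bk))\rfloor\}$. Let $W_0$ consist of $P_0$ and an $(h,k)$-reserve for each $1\le h\le H$. One set of gadgets for $(h,k)$ has at most $k(2^h-1)$ vertices. The construction therefore uses at most
$$k+1+2Bk(2^{H+1}-2)\le4Bk2^H\le n$$
vertices.

For $h\le H$ we have $h2^h\delta\le1$. By Lemma 4, a vertex of depth at least $h$ is reported with probability at most $4(\Lambda/2)^h$. This is also trivially true for $h=0$. Summing over the vertices of the path,
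$$\mathbb E|R|\le\sum_{h\ge1}4(\Lambda/2)^h+4(k-H)(\Lambda/2)^H.$$
The sum is at most $8/(2-\Lambda)$. If $H<k$, then $2^H>n/(8Bk)$, and so $(\Lambda/2)^H=2^{-H(1-\theta)}\le8(Bk/n)^{1-\theta}$. ∎

**Lemma 5.** *If $1\le\Lambda<2$ and $M=n/B\ge8$, then $p^*(n,B,\Lambda)\le16M^{-(1-\theta)}$.*

*Proof.* Take $h=k=\lfloor\log_2(M/4)\rfloor\ge1$. The tree $Y(h,h)$ has fewer than $2^{h+1}$ vertices, so the path and its reserve use at most $2B\cdot2^{h+1}\le n$. With the watch list of Lemma 4, success means reporting $x_h$. This has probability at most $2(\Lambda/2)^h\le2(8/M)^{1-\theta}$. ∎

### B.2 Randomly Pruned Trees

We now prove Theorem 2. Put
$$a=\frac{\Lambda}{\Lambda+\sqrt2-1},\qquad\mu=2a,\qquad\nu=2a^{4/3}.$$
For $\Lambda\ge2$ we have $a>0.82$, $\nu>3/2$ and $1/(1-a)\le3\Lambda$. Also $\ln(1/a)\ge0.37/\Lambda$, by the inequality $\ln(1+y)\ge y-y^2/2$. It follows that $a^{1/3}\le2^{-1/(6\Lambda)}$, and since $\mu\le2$,
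$$\nu\le\mu^{1-1/(6\Lambda)}.\tag{1}$$

Let $h$ be the least integer with $\mu^h\ge2k_0$, and let $Y$ be the complete binary tree of depth $h$. Take $r=\lceil3\Lambda B4^{h+1}\rceil$ disjoint copies $Y_1,\dots,Y_r$, with $s$ the root of $Y_1$. Since $8^h\le\mu^{5h}\le(4k_0)^5$, these fit in $n$ vertices when $c$ is large enough.

Declare each non-root vertex *present* with probability $a$ and *absent* otherwise, independently. Roots are present. Remove all edges at absent vertices. We define two instances on this random network:

- In $W$, the targets are all present vertices of $Y_1$.
- In $W_0$, the targets are only the vertices of the component $C$ of $s$.

**Lemma 6.** *With the same coins, the runs on $W$ and $W_0$ differ with probability at most $2^{-(h+1)}$, taken over the coins and the pruning.*

*Proof.* The runs can differ only if the run on $W_0$ tests a vertex of $Y_1$ strictly below an absent vertex. Fix a position $u$ of $Y$. Condition on the set $I$ of copies in which $u$ is absent, and suppose $1\in I$. For $j\in I$, call the strict descendants of $u$ in $Y_j$ a *block*.

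The blocks have no edges to the rest of the network and contain no targets of $W_0$. Exchanging the pruning patterns of two blocks preserves the conditional distribution and yields an isomorphic instance. By symmetry, all blocks are equally likely to receive a test. At most $B$ blocks receive one, so block 1 does with probability at most $B/|I|$.

Given $1\in I$, the variable $|I|-1$ is binomial with parameters $r-1$ and $1-a$. Thus $\mathbb E[1/|I|]\le1/(r(1-a))$. A union bound over $u$ gives $2^{h+1}B/(r(1-a))\le2^{-(h+1)}$. ∎

**Lemma 7.** *Let $R_\ell$ be the set of reported vertices of depth $\ell\ge1$ in the run on $W$. Then $\mathbb E\big[|R_\ell|\cdot\mathbf 1\{R\subseteq C\}\big]\le2\nu^\ell$.*

*Proof.* Fix $t\in Y_1$ of depth $\ell$. Its *side vertices* are the $\ell$ siblings of the non-root vertices on its root path in $Y_1$. Let $U_t(R)$ be the set of side vertices whose subtrees in $Y_1$ do not meet $R$. Define $b\ge0$ by $2^{-b}=a^{4\ell/3}$.

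*Vertices with $|U_t(R)|>b$.* Fix $R$, and walk down from the root, always moving to a uniformly random child whose subtree meets $R$. The walk reaches $t\in R_\ell$ with probability $2^{|U_t(R)|-\ell}$. These probabilities sum to at most 1, which is Kraft's inequality. So at most $2^{\ell-b}=\nu^\ell$ vertices of $R_\ell$ have $|U_t(R)|>b$.

*Vertices with $|U_t(R)|\le b$.* Let $E_t$ be the output event $\{t\in R,\ |U_t(R)|\le b\}$. For a set $F$ of side vertices, let $Q_F$ be the event that the root path of $t$ is present and its absent side vertices are exactly $F$. If $t\in R\subseteq C$, then $Q_F$ holds for some $F\subseteq U_t(R)$.

Making $F$ present is a bijection from prunings in $Q_F$ to prunings in $Q_\emptyset$, and it multiplies their probabilities by $(a/(1-a))^{|F|}$. Since $\Lambda(1-a)/a=\sqrt2-1$, Lemma 1 gives
$$\Pr[Q_F,\ E_t,\ F\subseteq U_t(R)]\le(\sqrt2-1)^{|F|}\Pr[Q_\emptyset,\ E_t,\ F\subseteq U_t(R)].$$
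Summing over $F$ with the binomial theorem,
$$\Pr[E_t,\ R\subseteq C]\le\mathbb E\big[\mathbf 1_{Q_\emptyset}\mathbf 1_{E_t}\,2^{|U_t(R)|/2}\big]\le a^{2\ell}2^{b/2}=a^{4\ell/3}.$$
The $2^\ell$ choices of $t$ therefore contribute at most $\nu^\ell$. ∎

**Proof of Theorem 2.** On $W_0$ we always have $R\subseteq C$ and $|R|\le2^{h+1}$. By Lemmas 6 and 7, the expected number of reports on $W_0$, averaged over the pruning, is at most
$$1+2\sum_{\ell=1}^h\nu^\ell\le7\nu^h.$$

The number $Z_h$ of depth-$h$ vertices in $C$ is a generation of a Galton–Watson process with offspring law $\mathrm{Bin}(2,a)$. It has mean $\mu^h$ and variance at most $\mu^{2h}(1-a)/(2a-1)\le\mu^{2h}/3$. By Cantelli's inequality, $Z_h\ge\mu^h/2$ with probability at least $3/7$.

Some pruning therefore gives a cell of size $k\ge\mu^h/2\ge k_0$ with $\mathbb E|R|\le\frac{49}3\nu^h$. By (1), this is at most $\frac{49}3(2k)^{1-1/(6\Lambda)}\le33k^{1-1/(6\Lambda)}$. The depth is at most $h\le\log_\mu(2k)$. ∎

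## C The Watch-List Algorithm

Put $q=B/n=1/M$ and $\lambda=\Lambda e^{-q}$. The hypotheses of Theorem 3 give $q\le1/8$ and $\lambda\ge1$.

### C.1 Weights

For $D\subseteq T\setminus\{s\}$, let $A_D=A\cap C(W-D)$. For $t\in A_\emptyset$, define
$$\varphi_W(t)=\max_{D:\ t\in A_D}\frac{\lambda^{-|D|}}{|A_D|},$$
and set $\varphi_W(t)=0$ for all other $t$. Deleting vertices outside $C$ never increases the ratio, so $\varphi_W$ can be computed from $G[C]$ and $A$.

**Lemma 8.** *If $W\to W'$, then $\varphi_W(t)\le\lambda\varphi_{W'}(t)$ for all $t$. If $A_\emptyset\ne\emptyset$, then $\sum_t\varphi_W(t)\ge1$.*

*Proof.* If $T'=T$, the weights are equal. Otherwise $C(W'-(D\cup\{v\}))=C(W-D)$ for every $D$, which gives the first claim. Taking $D=\emptyset$ gives the second. ∎

**Lemma 9.** *For integers $r\ge0$ and $m\ge1$, at most $em2^r$ vertices $t$ admit a set $D$ with $t\in A_D$, $|D|\le r$ and $|A_D|\le m$.*

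*Proof.* Call $t$ *isolable* if $A_D=\{t\}$ for some $D$ with $|D|\le r$. We first show that every watch list has at most $2^r$ isolable vertices. This is clear for $r=0$.

For $r\ge1$, build a directed graph as follows. Replace each $u\in C$ by an arc $u^-\to u^+$. Replace each edge $uw$ of $G[C]$ by the arcs $u^+\to w^-$ and $w^+\to u^-$. Add a sink $z$, with an arc $t^+\to z$ for each $t\in A\cap C$. Take $s^+$ as the source.

After the arcs $u^-\to u^+$ with $u\in D$ are removed, $w^+$ is reachable exactly when $w\in C(W-D)$. If $A_D=\{t\}$, then $z$ is still reachable, but only through $t^+\to z$. This arc must belong to the subgraph of Lemma 3, in which $z$ has in-degree at most $2^r$.

For general $m$ we use random sampling in the manner of Clarkson and Shor [3]. Keep each member of $A$ independently with probability $1/m$. Every vertex counted in the statement is isolable for the sampled list with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$. Taking expectations proves the lemma. ∎

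Define
$$J(y)=\int_0^y\min\{1,x^{-\theta}\}\,dx,\qquad \Phi(y)=\sum_{j\ge0}J(y/2^j),\qquad\psi(N)=\Big(1-\frac N{2n}\Big)^B,$$
and let $Z=11\,\Phi(M)\ge1$.

**Lemma 10.** *With $N=|A\cap C|$, we have $\psi(N)\sum_t\varphi_W(t)\le Z$.*

*Proof.* Assume $N\ge1$. For each $t\in A\cap C$, fix a maximizing set $D_t$. Group the vertices by the power of two $m$ for which $m/2<|A_{D_t}|\le m$, and sort each group by increasing $|D_t|$. By Lemma 9, the $i$-th vertex of a group satisfies $2^{|D_t|}\ge\max\{1,i/(em)\}$.

We have $\log_2\lambda\ge\max\{0,\theta-2q\}$ and $i\le N$. The weight of that vertex is therefore at most
$$\frac2m\,N^{2q}\min\{1,(i/(em))^{-\theta}\}.$$
Comparing the sum over $i$ with an integral bounds the weight of the group by $2eN^{2q}J(N/m)$. Thus $\sum_t\varphi_W(t)\le2eN^{2q}\Phi(N)$.

The function $\Phi$ is increasing and concave with $\Phi(0)=0$, so $\Phi(N)\le\max\{1,qN\}\Phi(M)$. Since $\psi(N)\le e^{-qN/2}$,
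$$\psi(N)\sum_t\varphi_W(t)\le2e\,\Phi(M)\cdot e^{q(2\ln N-N/4)}\cdot\max\{1,qN\}e^{-qN/4}.$$
The middle factor is at most $4/3$, because $2\ln N-N/4<2.2$ and $q\le1/8$. The last factor is at most $4/e$. The product is at most $\frac{32}3\Phi(M)$. ∎

### C.2 The Full Algorithm

The factor $\psi(N)$ turns the weights into valid probabilities, but it is not stable: one new target can greatly enlarge the cell. The total number $L=|A\cap T|$ of listed targets is stable, but unknown to the algorithm. We use the extra tests to convert $\psi(N)$ into $\psi(L)$ exactly.

Let $U$ consist of $V$ and $n$ dummy elements. An element of $U$ is a *hit* if it lies in $A\cap T$. Deciding this takes at most one test.

**Algorithm 1.** With probability $1/\Lambda$, report nothing. Otherwise run one of the following, each with probability $1/2$.

- *Blind step.* Draw $B$ independent uniform elements of $U$. Report the first hit, if there is one.
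- *Guided step.* Run SFS to find $C$. Choose $t\in A\cap C$ with probability $\psi(N)\varphi_W(t)/Z$, and report nothing with the remaining probability. If $t$ was chosen, draw $B$ independent uniform elements of $U\setminus(A\cap C)$, and report $t$ exactly when none is a hit.

**Proof of Theorem 3.** The algorithm is well defined by Lemma 10, and it has overhead $B$. In the guided step, the probability of no hit is $((2n-L)/(2n-N))^B=\psi(L)/\psi(N)$. So for $t\in A\cap T$,
$$\Pr_W[R=\{t\}]=\frac{1-1/\Lambda}2\left(\frac1{2n}\sum_{i=0}^{B-1}\Big(1-\frac L{2n}\Big)^i+\frac{\psi(L)\varphi_W(t)}Z\right).\tag{2}$$

If $W\to W'$, then $L$ stays the same or grows by one, and it remains at most $n$. Each power $(1-L/(2n))^i$ with $i\le B$ therefore falls by a factor of at most $(1+1/n)^B\le e^q$. By Lemma 8, the probability (2) falls by a factor of at most $e^q\lambda=\Lambda$. The empty output always has probability at least $1/\Lambda$. Hence the algorithm is $\Lambda$-deniable.

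If $A\cap C\neq\emptyset$, summing (2) over $t$ shows that the success probability is at least
$$\frac{1-1/\Lambda}2\Big(1-\psi(L)+\frac{\psi(L)}Z\Big)\ge\frac{1-1/\Lambda}{22\,\Phi(M)}.$$
It remains to bound $\Phi(M)$. We always have $J(y)\le y$, and further:

- If $\theta<1$, then $J(y)\le y^{1-\theta}/(1-\theta)$, so $\Phi(M)=O(M^{1-\theta})$.
- If $\theta=1$, then $J(y)=1+\ln y$ for $y\ge1$, so $\Phi(M)=O(\log^2M)$.
- If $\theta>1$, then $J(y)\le\theta/(\theta-1)$, so $\Phi(M)=O(\log M)$.

Lemma 5 gives the matching bound for $\Lambda<2$. ∎

## D Reporting Many Members of a Tree

Put $p=\frac12-\frac1\Lambda$, $\gamma=1/\lceil15/p\rceil$ and $K=4^{1/\gamma}$, which is an integer.

### D.1 Encoding and Selection

Label the vertices $1,\dots,n$ by binary blocks of equal length. Encode each $t\in C\setminus\{s\}$ by the labels on its unique path from $s$ in the cell, padded with zero blocks to a total of $n$ blocks. The cell becomes a set $X$ of leaves of a fixed complete binary tree.

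Suppose $W\to W'$ and both cells are trees. If the cell changes, it gains $v$ and the descendants of $v$, and the old vertices keep their codes. The new codes all begin with the path to $v$, and no old code does. Hence:

> $(*)$ Either $X'=X$, or $X'$ is obtained by adding leaves below a single node $y$ that has no leaf of $X$ below it.

For a node $u$, let $|u|$ be the number of leaves of $X$ in its subtree, and put $z_i(u)=1-(1-K^{-i})^{|u|}$.

**Algorithm 2: $\mathsf{Pick}(u,i)$.**

1. Mark each leaf of $X$ in the subtree of $u$ independently with probability $K^{-i}$. If none is marked, fail.
2. Descend from $u$, always moving to a uniformly random child whose subtree contains a mark. Report the leaf $t$ reached. The siblings of the nodes entered are the *side nodes* of this call.
3. Independently for each side node $w$, choose $j\in\{0,\dots,i-1\}$ with probability $p2^{j-i}/(1-z_i(w)/2)$, and call $\mathsf{Pick}(w,j)$ with fresh randomness. With the remaining probability, make no call at $w$.

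The probabilities in step 3 sum to at most $2p<1$. The call succeeds with probability $z_i(u)$. It reaches a given leaf $t\in X$ below $u$ with probability
$$K^{-i}\prod_{w\text{ side node}}\big(1-z_i(w)/2\big).\tag{3}$$

The full algorithm reports nothing with probability $1/2$. Otherwise it runs SFS, chooses $i\ge0$ with probability $(1-2^{-1/2})2^{-i/2}$, and calls $\mathsf{Pick}(\mathrm{root},i)$. Its overhead is 0.

### D.2 Privacy

**Lemma 11.** *The full algorithm satisfies Definition 1, with multiplier $\Lambda$ and $\delta=0$, for every pair $W\to W'$ whose cells are trees.*

*Proof.* Define the *transcript* to be the set of triples $(u,i,t)$ of successful calls. It determines the output. The empty transcript always has probability at least $1/2>1/\Lambda$, so fix a nonempty transcript that is possible under $X$.

By (3), its probability is a product of the following factors:

- the probability of the initial choices;
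- $K^{-i}$ for each successful call of level $i$;
- $p2^{j-i}$ for each side node of a level-$i$ call at which a level-$j$ call succeeds;
- for each remaining side node $w$ of a level-$i$ call, which we call *idle*, the factor
$$g_i(w)=1-\frac{z_i(w)}2-p\sum_{j<i}2^{j-i}z_j(w).$$

Only the factors $g_i(w)$ depend on $X$, and each lies in $[\frac12-p,1]=[1/\Lambda,1]$.

The subtrees of idle nodes are disjoint, and they contain every node that has no reported leaf below it. The node $y$ in $(*)$ thus lies in exactly one of them. Passing from $X$ to $X'$ changes at most one factor, by a ratio of at most $\Lambda$. ∎

### D.3 Utility

**Lemma 12.** *If $|u|\ge K^i$, then $\mathsf{Pick}(u,i)$, with its recursive calls, reports at least $2^i$ leaves in expectation.*

*Proof.* We use induction on $i$. For $i=0$ the call always succeeds. Let $i\ge1$ and $m=K^i$.

The descent can be implemented by ordering the children of every node at random and taking the leftmost marked leaf. Fix these orders, and let $X_0$ be the first $m$ leaves of $X$ below $u$. Each of them is reached with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$.

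Suppose $t\in X_0$ is reached. Let $w$ be one of its side nodes, and let $x_w\le m-1$ count the leaves of $X_0$ below $w$. If $x_w\ge1$, then $j=\lfloor\log_Kx_w\rfloor$ is less than $i$. By induction, the expected number of reports below $w$ is at least
$$p2^{j-i}\cdot2^j\ge\frac p4\,2^{-i}x_w^\gamma .$$
The final bound also holds when $x_w=0$.

Consider a node whose two children have $a$ and $b$ leaves of $X_0$ below them. It contributes $ab^\gamma+ba^\gamma$ to $\sum_{t\in X_0}\sum_wx_w^\gamma$. Concavity of $x^\gamma$ gives $a(a+b)^\gamma\le a^{1+\gamma}+\gamma ba^\gamma$, and likewise with $a$ and $b$ exchanged. Hence
$$ab^\gamma+ba^\gamma\ge\frac{(a+b)^{1+\gamma}-a^{1+\gamma}-b^{1+\gamma}}\gamma .$$
Summed over the subtree of $u$, the right side telescopes to $(m^{1+\gamma}-m)/\gamma=m(4^i-1)/\gamma$. The expected number of reports is therefore at least
$$\frac1{em}\cdot\frac p4\,2^{-i}\cdot\frac{m(4^i-1)}\gamma\ \ge\ \frac{3p}{16e\gamma}\,2^i\ \ge\ \frac{45}{16e}\,2^i\ >\ 2^i.\qquad∎$$

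**Proof of Theorem 4.** Privacy is Lemma 11. For utility, take $i=\lfloor\log_Kk\rfloor$, so that $4^{i+1}>k^\gamma$. By Lemma 12,
$$\mathbb E|R|\ge\tfrac12(1-2^{-1/2})\,2^{i/2}\ge\tfrac1{10}\,k^{\gamma/4}.$$
Finally, $p<1/2$ gives $\lceil15/p\rceil\le15.5/p$. Thus $\gamma/4\ge p/62=(1-2/\Lambda)/124$. ∎
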